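# Learning to Sell Many Goods Beyond Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $m$ goods to an additive buyer whose values are independent and nonnegative, each with mean $\mu$ and mean absolute deviation $d\in(0,2\mu)$. Part of this mean can sit in events too rare to appear in the seller's data. We ask whether data on past buyers nevertheless let the seller earn the optimal full-information revenue. As $m\to\infty$, the minimax regret per good with $N$ samples vanishes if and only if $d\le\mu$ and $N/m\to\infty$. For $d>\mu$ and $N/m\to\infty$, it converges to exactly $d-\mu$. One rival buyer gives the same limiting guarantee as all this data. Without any regularity assumption, a second-price auction for the grand bundle between two i.i.d. buyers falls short of the optimal one-buyer revenue by at most $m(d-\mu)^++O(\sqrt m)$. Against this benchmark, no number of samples and buyers gives a dominant-strategy auction a worst-case regret per good below $(d-\mu)^+$.

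## 1 Introduction

Sellers of large catalogs rarely know the distribution of a buyer's values, but they often have summary statistics and records of earlier customers. When values are independent with known mean and variance, the records add nothing in the many-goods limit. The value of the catalog concentrates, and one bundle price collects almost all of it (Bakos and Brynjolfsson, 1999; Giannakopoulos et al., 2023).

Van Eck, Kleer and van Leeuwaarden (2025) allow heavy tails by replacing the variance with the mean absolute deviation (MAD). They prove that the best revenue guarantee per good then falls from $\mu$ to $\mu-d/2$, and that a bundle price attains it. They also show that the best deterministic bundle price has worst-case regret $d/2$ per good against a seller who knows the distribution. We ask whether data can remove this regret.

There is a standard reason to expect that they cannot. A value $y$ that occurs with probability $d/(2y)$ is worth $d/2$ to an informed seller, yet for large $y$ it is missing from the sample. Uniform learning guarantees therefore usually assume bounded values, regularity or a higher moment. Mean-MAD information provides none of these. It does not even provide uniform integrability.

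Our first contribution is to show that learning is nonetheless possible, exactly when $d\le\mu$. With enough samples, the minimax regret per good converges to $(d-\mu)^+$ as the catalog grows. The benchmark is the optimal mechanism for the true distribution, including all menus of lotteries.

Our second contribution determines how many samples are enough. For $0<d\le\mu$, the regret per good vanishes if and only if the number of past buyers grows faster than the number of goods. This holds however small $d$ is. If the goods are known to be identically distributed, any diverging number of past buyers suffices.

Our third contribution compares data with competition. Suppose that the seller has no data, but can auction the catalog between two i.i.d. buyers. Against the same one-buyer benchmark, the second-price auction also has limiting worst-case regret $(d-\mu)^+$ per good. For $d\le\mu$, this is a Bulow–Klemperer theorem for irregular goods, with a total error of the best possible order $\sqrt m$. No dominant-strategy auction achieves a smaller limiting regret with further buyers or samples.

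The threshold comes from a trade-off. To charge a rare buyer a very high price for a good, the seller must withhold that good from ordinary buyers. Withholding gains at most $d/2$. In a large catalog it costs about $\mu-d/2$ or more, because the withheld goods could be sold as a bundle. The two amounts are equal at $d=\mu$. This value of $d$ already appears in the analysis of van Eck et al. (2025), as the point beyond which two-point distributions no longer prove their upper bound, but it is absent from their main theorems.

The technical task is to establish the trade-off for every distribution and every mechanism. The total value need not concentrate, and bundling cannot stand in for the optimum. For $0<d\le\mu$, even a fully informed bundle price can lose a constant per good (Remark 6.3).

### 1.1 Further related work

*Robust selling of multiple goods.* Carroll (2017) and Che and Zhong (2025) find robustly optimal mechanisms when correlations are unknown. Anunrojwong et al. (2024) study, for one good, the conflict between worst-case revenue, regret and competitive ratio. Our model, these three objectives in the many-goods limit, and the use of rare high values as worst cases follow van Eck et al. (2025).

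*Learning mechanisms from samples.* The obstruction from rare values is well known; see Cole and Roughgarden (2014). Gonczarowski and Weinberg (2021) and Brustle et al. (2020) learn near-optimal mechanisms for independent bounded goods. Hart and Nisan (2025) prove that optimal revenue is continuous in Wasserstein distance, and deduce that one can learn by discounting an empirically optimal menu. We use their argument. It does not suffice alone, because mean-MAD distributions cannot be estimated uniformly in that distance for any $d>0$.

*The structure of optimal menus.* Babaioff et al. (2017) split a menu into cheap and expensive entries. Kothari et al. (2019) and Lin et al. (2026) track the allocation probability that the cheap entries leave unused, and sell it to buyers with very high values. We use the same quantity but sell it to ordinary buyers, which needs no knowledge of the tail. Our sample lower bound perturbs an i.i.d. two-point instance, a case solved by Chen et al. (2018). Its proof sums incentive constraints in the spirit of Cai et al. (2016).

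*Competition in place of information.* Bulow and Klemperer (1996) show that, for one regular good, an extra buyer is worth at least as much as the optimal auction. Feldman et al. (2018) give approximate versions for many goods, using the prior when the goods are irregular. The closest result is that of Huang (2026): for independent regular goods, the two-buyer bundle auction earns at least the optimal one-buyer revenue. For irregular goods, his bound loses twice the sum of the areas added by ironing the revenue curves. On two-point distributions with a rare high value, this loss tends to $d/2$ per good. We keep Huang's reduction and replace its main estimate. The loss per good becomes $(d-\mu)^++O(m^{-1/2})$.

### 1.2 Outline

Section 2 sets up the model and Section 3 states four theorems. Sections 4–7 prove them in order. Section 8 computes the corresponding threshold for a single good, and Section 9 lists what remains open.

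## 2 Model and preliminaries

### 2.1 Mechanism design

A buyer has values $v\in\mathbb R_{\ge0}^m$, with total $S(v)=\sum_iv_i$. A mechanism consists of Borel maps $z:\mathbb R_{\ge0}^m\to[0,1]^m$ and $\pi:\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}$, giving the allocation probabilities and the payment. Write $u(v)=\langle z(v),v\rangle-\pi(v)$. The mechanism is *truthful* if $u\ge0$ and
$$u(v')\ge u(v)+\langle z(v),v'-v\rangle\qquad\text{for all }v,v'.\tag{2.1}$$
All mechanisms below are truthful. An average of truthful mechanisms is truthful.

A *menu* is a closed set of entries $(z,p)\in[0,1]^m\times\mathbb R_{\ge0}$ that contains $(0,0)$. The buyer picks an entry maximizing $\langle z,v\rangle-p$. Ties go to the highest price and are then broken lexicographically. This defines a truthful mechanism.

An *auction* among $n$ buyers allocates each good with total probability at most one. For any fixed reports of the others, each buyer must face a truthful mechanism. Thus all our auctions are dominant-strategy auctions, and for $n=1$ an auction is a mechanism.

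### 2.2 Distributionally robust framework with data

Fix $0<d<2\mu$. Let $\mathcal P(\mu,d)$ be the set of distributions on $[0,\infty)$ with $\mathbb EX=\mu$ and $\mathbb E|X-\mu|=d$. Let $\mathcal P^m$ be the set of products $\mathbb P=\mathbb P_1\times\dots\times\mathbb P_m$ of such distributions. The factors may differ and may depend on $m$. We write
$$a=\mu-\frac d2,\qquad b=\frac d2,\qquad \Delta=(b-a)^+=(d-\mu)^+.$$
Every distribution in $\mathcal P(\mu,d)$ satisfies
$$\mathbb E\min\{X,\mu\}=a,\qquad \mathbb E(X-\mu)^+=b.\tag{2.2}$$
The expected revenue of a mechanism, menu or auction $A$ is $\mathrm{REV}(A,\mathbb P)$, where buyers are drawn independently from $\mathbb P$. The benchmark $\mathrm{OPT}(\mathbb P)$ is always the supremum of revenue over *one-buyer* mechanisms.

A *rule* $\Lambda$ observes $N$ independent value vectors from $\mathbb P$ and chooses a mechanism for a fresh buyer. It is measurable, may randomize, and may depend on $\mu,d,m,N$. Its revenue $\mathrm{REV}(\Lambda,\mathbb P)$ is averaged over the sample. The minimax regret per good is
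$$\mathrm{Reg}(m,N)=\inf_\Lambda\ \sup_{\mathbb P\in\mathcal P^m}\frac{\mathrm{OPT}(\mathbb P)-\mathrm{REV}(\Lambda,\mathbb P)}m.$$
We write $\mathrm{Reg}_{\rm iid}(m,N)$ when the supremum is restricted to products with equal factors.

## 3 Main results

### 3.1 Learning the optimal revenue

We begin with a limit that neither data nor competition can overcome.

**Theorem 3.1 (Barrier Theorem).** *Let $m,n\ge1$, $N\ge0$ and $\delta>0$. For every rule $\Lambda$ that maps $N$ samples to an auction among $n$ buyers, there is $\mathbb P\in\mathcal P^m$ with equal factors such that*
$$\frac{\mathrm{REV}(\Lambda,\mathbb P)}m\le a+\delta\qquad\text{and}\qquad\frac{\mathrm{OPT}(\mathbb P)}m\ge a+\Delta-\delta.$$
*In particular, $\mathrm{Reg}(m,N)\ge\mathrm{Reg}_{\rm iid}(m,N)\ge(d-\mu)^+$.*

The proof is the rare-value argument from the introduction. The next theorem shows that, with many goods and enough data, there is no other obstruction. Put $\gamma_m=(1+\tfrac12\sqrt{\ln m})/\sqrt m$.

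**Theorem 3.2 (Learning Theorem).** *Let $N>m$ and $\epsilon=(m/N)^{1/6}$. There is a rule $\Lambda$, which does not use $d$, such that every $\mathbb P\in\mathcal P^m$ satisfies*
$$\frac{\mathrm{REV}(\Lambda,\mathbb P)}m\ge\max\left\{a,\ \frac{\mathrm{OPT}(\mathbb P)}m-(d-\mu)^+\right\}-\mu(9\epsilon+\gamma_m).$$
*For identically distributed goods and any $N\ge2$, there is such a rule with $\epsilon=N^{-1/6}$.*

The main step shows that capping all prices at a large multiple of $m\mu$ costs only about $\Delta$ per good. Once prices are capped, values too rare to be sampled have little effect on revenue.

The rule uses many more samples than there are goods. This is necessary.

**Theorem 3.3 (Sample Size Theorem).** *Let $0<d\le\mu$. There are $c>0$ and $m_0$, depending only on $\mu$ and $d$, such that for all $m\ge m_0$ and $N\ge0$,*
$$\mathrm{Reg}(m,N)\ge\frac{c\,m}{m+N}\qquad\text{and}\qquad\mathrm{Reg}_{\rm iid}(m,N)\ge\frac c{1+N}.$$

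In the hard instances, each good has a value of order $m$ with probability of order $1/m$. For a small set of goods, this value sometimes falls just short of making the bundle worth its price. An informed seller serves those buyers with targeted lotteries. Offering such a lottery for every good gives away too much, so the seller has to identify the set.

The three theorems together give the following characterization.

**Corollary 3.4.** *Let $0<d<2\mu$, let $N_m$ be any sequence of sample sizes, and let $m\to\infty$.*

1. *$\mathrm{Reg}(m,N_m)\to0$ if and only if $d\le\mu$ and $N_m/m\to\infty$.*
2. *If $N_m/m\to\infty$, then $\mathrm{Reg}(m,N_m)\to(d-\mu)^+$.*

*Both statements hold for $\mathrm{Reg}_{\rm iid}$ with $N_m\to\infty$ in place of $N_m/m\to\infty$.*

### 3.2 A rival buyer in place of data

Let $X,X'$ be independent draws from $\mathbb P$. A second-price auction for the grand bundle, without reserve, earns $\mathrm{SPA}(\mathbb P)=\mathbb E\min\{S(X),S(X')\}$.

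**Theorem 3.5 (Rival Buyer Theorem).** *For every $m\ge1$ and $\mathbb P\in\mathcal P^m$,*
$$\frac{\mathrm{SPA}(\mathbb P)}m\ge\max\left\{a,\ \frac{\mathrm{OPT}(\mathbb P)}m-(d-\mu)^+\right\}-\sqrt{\frac{3\mu^3}{am}}.$$
*In particular, if $d\le\mu$, then $\mathrm{SPA}(\mathbb P)\ge\mathrm{OPT}(\mathbb P)-\mu\sqrt{6m}$. The order $\sqrt m$ in this last bound cannot be improved.*

Theorems 3.2 and 3.5 have the same leading term. It also controls the competitive ratio, since $\max\{a,t-\Delta\}\ge ta/(a+\Delta)$ for $t\ge0$, and $\mathrm{OPT}/m\ge a-\mu\gamma_m$ by Lemma 5.1 below. The limiting worst-case values are therefore as follows.

| Seller's method | Revenue per good | Regret per good | Competitive ratio |
|---|---|---|---|
| Deterministic bundle price, no data (van Eck et al., 2025) | $\mu-d/2$ | $d/2$ | $1-d/(2\mu)$ |
| Learning with $N/m\to\infty$ | $\mu-d/2$ | $(d-\mu)^+$ | $\min\{1,(2\mu-d)/d\}$ |
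| Two-buyer bundle auction, no data | $\mu-d/2$ | $(d-\mu)^+$ | $\min\{1,(2\mu-d)/d\}$ |

By Theorem 3.1, no entry in the last two rows can be improved with any number of samples and buyers. Each of these two methods is thus asymptotically optimal for all three objectives at once.

## 4 Proof of the Barrier Theorem

A fixed mechanism collects a vanishing share of a single very high value. Let $e_i$ denote the $i$th unit vector.

**Lemma 4.1.** *For every mechanism, every $v$ and every $i$, we have $\pi(v+ye_i)/y\to0$ as $y\to\infty$.*

*Proof.* By (2.1), $\zeta(y)=z_i(v+ye_i)$ is nondecreasing, so it converges. The type $v+ye_i$ does not gain by reporting $v+y'e_i$. Hence
$$\pi(v+ye_i)\le\pi(v+y'e_i)+S(v)+y\,(\zeta(y)-\zeta(y')).$$
Divide by $y$, let $y\to\infty$, and then let $y'\to\infty$. ∎

Take $\alpha\in(b/\mu,1)$ and $x=\mu-b/\alpha<a$. Choose $\alpha$ so close to one that $x\ge a-\delta$ and $n(1-\alpha)\mu<\delta$. For large $y$, give every good the distribution
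$$X_i=\begin{cases}x&\text{with probability }\alpha,\\ \mu&\text{with probability }1-\alpha-b/y,\\ \mu+y&\text{with probability }b/y.\end{cases}$$
It belongs to $\mathcal P(\mu,d)$. Selling each good at price $x$, or each at price $\mu+y$, shows that $\mathrm{OPT}/m\ge\max\{x,b\}\ge a+\Delta-\delta$.

Now let $y\to\infty$ with everything else fixed. The sample contains the value $\mu+y$ with probability at most $Nmb/y$. The expected revenue given any sample is at most $nm\mu$, so these samples contribute $o(1)$.

The remaining samples form a finite set that does not depend on $y$. Fix one of them and average over the rule's randomization. This gives a fixed auction. We split its revenue by the number of entries equal to $\mu+y$ in the buyers' profile.

- With no such entry, total payments are at most the value allocated. These profiles contribute at most $m(x+n(1-\alpha)\mu)$.
- With exactly one such entry, Lemma 4.1 shows that its holder pays $o(y)$. The other buyers pay $O(1)$. There are finitely many such patterns, each of probability $O(1/y)$, so they contribute $o(1)$.
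- Profiles with two or more such entries have probability $O(y^{-2})$ and payments $O(y)$. They also contribute $o(1)$.

For large $y$, the revenue is therefore at most $m(a+\delta)$. ∎

## 5 Proof of the Learning Theorem

### 5.1 Capping the prices

We first record what any fixed lottery over the goods can be sold for.

**Lemma 5.1.** *Let $\mathbb P\in\mathcal P^m$, $s\in[0,1]^m$ and $\sigma=\sum_is_i$. For some $p_s\le m\mu$, the menu $\{(0,0),(s,p_s)\}$ earns at least $a\sigma-m\mu\gamma_m$.*

*Proof.* Put $t=\frac\mu2\sqrt{m\ln m}$ and $p_s=(a\sigma-t)^+$. The buyer values $s$ at no less than $\sum_is_i\min\{X_i,\mu\}$. This sum has mean $a\sigma$ and independent terms in $[0,\mu]$. By Hoeffding's inequality, the buyer declines with probability at most $\exp(-2t^2/(m\mu^2))=m^{-1/2}$. The revenue is at least $p_s-p_sm^{-1/2}\ge a\sigma-t-\mu\sqrt m$. ∎

Let $\mathrm{CAP}(L,\mathbb P)$ be the supremum of revenue over menus whose prices are all at most $L$.

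**Proposition 5.2 (Price cap).** *For $\mathbb P\in\mathcal P^m$ and $L\ge m\mu$,*
$$\mathrm{CAP}(2L,\mathbb P)\ge\max\left\{ma,\ \mathrm{OPT}(\mathbb P)-m\Delta-\frac{(m\mu)^2}L\right\}-m\mu\gamma_m.$$

*Proof.* The bound with $ma$ is Lemma 5.1 for $s=(1,\dots,1)$.

For the other bound, fix a mechanism $(z,\pi)$. Let $\mathcal C$ be the closed convex hull of its outcomes and $(0,0)$. No entry of $\mathcal C$ gives type $v$ more utility than $u(v)$. Let $\mathcal C_L$ be the compact menu of entries of $\mathcal C$ with price at most $L$, and define
$$s_i=1-\max\{z'_i:(z',p')\in\mathcal C_L\},\qquad\sigma=\sum_is_i\le m.$$

*Payments up to $L$.* When offered $\mathcal C_L$, type $v$ pays at least $\min\{\pi(v),L\}$. Suppose that the chosen entry were cheaper. A small step from it toward $(z(v),\pi(v))$ would stay in $\mathcal C_L$ and raise the price without lowering utility. This contradicts the tie-breaking rule.

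*Payments above $L$.* Let $v_j$ be a largest coordinate of $v$, and write $S=S(v)$. By the definition of $s_j$, we have $u(v)\ge(1-s_j)v_j-L$. Since $\pi(v)\le S-u(v)$,
$$\pi(v)-L\le s_jv_j+S-v_j\le s_j(v_j-\mu)^++(\mu+S-v_j).$$
If $\pi(v)>L$, then $S>L$, so multiplying the last bracket by $S/L$ only increases it. Moreover, $Sv_j\ge\sum_iv_i^2$. Thus, for every $v$,
$$(\pi(v)-L)^+\le\sum_is_i(v_i-\mu)^++\frac1L\Big(\mu S+\sum_{i\ne k}v_iv_k\Big),$$
where the last sum is over ordered pairs. No squares remain on the right. Independence and (2.2) give
$$\mathbb E(\pi(X)-L)^+\le b\sigma+\frac{(m\mu)^2}L.\tag{5.1}$$

*Selling what was withheld.* Offer the menu $\mathcal C_L\cup(\mathcal C_L+(s,p_s))$, with $p_s$ from Lemma 5.1. Its allocations lie in $[0,1]^m$ and its prices are at most $2L$. By additivity, the buyer chooses from $\mathcal C_L$ and decides separately whether to add $(s,p_s)$. By (5.1), the revenue is at least
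$$\mathbb E\min\{\pi(X),L\}+a\sigma-m\mu\gamma_m\ \ge\ \mathbb E\pi(X)-(b-a)\sigma-\frac{(m\mu)^2}L-m\mu\gamma_m.$$
Finally, $(b-a)\sigma\le m\Delta$. Take the supremum over mechanisms. ∎

### 5.2 Learning a capped menu

For a menu $M$, let $M^\epsilon$ be the menu with all prices multiplied by $1-\epsilon$. The next lemma is the discounting argument in the form given by Hart and Nisan (2025).

**Lemma 5.3.** *Let $0<\epsilon<1$. If $\mathbb Q$ and $\mathbb Q'$ have a coupling with expected $\ell_1$-distance $W$, then*
$$\mathrm{REV}(M^\epsilon,\mathbb Q')\ge(1-\epsilon)\mathrm{REV}(M,\mathbb Q)-W/\epsilon.$$

*Proof.* Suppose that $v$ chooses $(z,p)$ from $M$ and $v'$ chooses $(z',(1-\epsilon)p')$ from $M^\epsilon$. Adding their two optimality conditions gives $\epsilon(p'-p)\ge\langle z'-z,v-v'\rangle\ge-\|v-v'\|_1$. Take expectations. ∎

Put $L=m\mu/\epsilon$ and $H=m\mu/\epsilon^2$. The rule has three steps.

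1. Truncate all observed values at $H$, and let $\hat{\mathbb P}$ be the product of their empirical marginals.
2. Among menus with prices at most $2L$, choose a menu $\hat M$ that is optimal for $\hat{\mathbb P}$. This is a finite linear program.
3. Offer $\hat M^\epsilon$.

Let $\mathbb P^H$ be the law of $(\min\{X_i,H\})_i$. Let $F_i$ and $\hat F_i$ be the true and empirical distribution functions of good $i$. Coupling each coordinate of $\mathbb P^H$ and $\hat{\mathbb P}$ by quantiles gives expected distance $W=\sum_i\int_0^H|F_i-\hat F_i|\,dt$. By the variance bound for $\hat F_i(t)$ and Cauchy–Schwarz,
$$\mathbb EW\le\sum_i\int_0^H\sqrt{\frac{1-F_i(t)}N}\,dt\le m\sqrt{\frac{H\mu}N}=m\mu\epsilon^2.\tag{5.2}$$

Let $M$ be any menu with prices at most $2L$. Two applications of Lemma 5.3 and the optimality of $\hat M$ give
$$\mathrm{REV}(\hat M^\epsilon,\mathbb P^H)\ge(1-\epsilon)\mathrm{REV}(M^\epsilon,\hat{\mathbb P})-\frac W\epsilon\ge(1-\epsilon)^2\mathrm{REV}(M,\mathbb P^H)-\frac{2W}\epsilon.$$
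Truncation changes the value vector with probability at most $m\mu/H$. It therefore changes the revenue of each of $M$ and $\hat M^\epsilon$ by at most $2Lm\mu/H=2\epsilon m\mu$. Using (5.2) and $\mathrm{REV}(M,\mathbb P^H)\le m\mu$, we obtain
$$\mathrm{REV}(\Lambda,\mathbb P)\ge\mathrm{CAP}(2L,\mathbb P)-8\epsilon m\mu.$$
Since $(m\mu)^2/L=\epsilon m\mu$, Proposition 5.2 gives the claimed bound.

For identically distributed goods, estimate the common marginal from all $mN$ observed values. Then (5.2) holds with $mN$ in place of $N$ and $\epsilon=N^{-1/6}$. The rest of the proof is unchanged. ∎

## 6 Proof of the Sample Size Theorem

### 6.1 The hard distributions

Here $0<b/a\le1$. Choose $\lambda>0$ with
$$\frac\lambda{e^\lambda-1}<\frac ba<\frac{\lambda^2}{e^\lambda-1-\lambda}.\tag{6.1}$$
To see that this is possible, note that the left expression is always smaller than the right one. Their average tends to $3/2$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$, so it equals $b/a$ somewhere.

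For large $m$, put
$$q=\frac\lambda m,\qquad x=\mu-\frac b{1-q},\qquad h=\frac b{q(1-q)}.$$
Given $\eta\in(0,\frac12]$ and $\omega\in[0,\frac14]^m$, let $\mathbb P_\omega$ be the law of independent values $X_i=x+Z_i$ defined as follows. With probability $1-q$, we have $Z_i=0$. Otherwise good $i$ has a *spike*, and
$$Z_i=\begin{cases}(1-\eta)h&\text{with conditional probability }\omega_i,\\ h&\text{with conditional probability }1-2\omega_i,\\ (1+\eta)h&\text{with conditional probability }\omega_i.\end{cases}$$
For large $m$, we have $x\ge0$ and $x+h/2\ge\mu$. Then $\mathbb EX_i=\mu$ and $\mathbb E(\mu-X_i)^+=b$, so $\mathbb P_\omega\in\mathcal P^m$.

The number $J$ of spikes is binomial with parameters $m$ and $q$. Write $\beta_k=\Pr(J=k)$ and $\beta_{>k}=\Pr(J>k)$, and define
$$R^*=(mx+h)\beta_{>0},\qquad B_0=\beta_{>0}-\frac{mx}h\beta_0,\qquad B_k=(m-k)x\beta_k-h\beta_{>k}\quad(1\le k<m).$$
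As $m\to\infty$, we have $x\to a$ and $h/m\to b/\lambda$. Therefore
$$B_0\to e^{-\lambda}\Big(e^\lambda-1-\frac{a\lambda}b\Big),\qquad\frac{B_1}m\to e^{-\lambda}\Big(a\lambda-\frac b\lambda(e^\lambda-1-\lambda)\Big).$$
Both limits are positive by (6.1). Hence there are $\kappa,C>0$ and $m_0\ge2$, depending only on $\mu$ and $d$, such that for $m\ge m_0$ the construction is valid and
$$\frac{B_0h}{2m}\ge\kappa,\qquad\frac{B_1}m\ge\kappa,\qquad(mx+h)q\le C.\tag{6.2}$$

All the other $B_k$ are then positive too. Indeed,
$$\frac{B_k}{\beta_{k+1}}=(k+1)\frac{x(1-q)}q-h\sum_{j\ge1}\frac{\beta_{k+j}}{\beta_{k+1}}$$
is nondecreasing in $k\ge1$, because the ratios of successive binomial probabilities decrease.

### 6.2 Two revenue bounds

Let $\mathbf 1=(1,\dots,1)$. The type $v^i=x\mathbf 1+(1-\eta)he_i$ has a single low spike. For a given mechanism, let
$$\rho_i=\frac1{m-1}\sum_{j\ne i}z_j(v^i)$$
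be the share of the other goods that this type receives. The next lemma shows that both serving and excluding these types cost revenue.

**Lemma 6.1.** *Every mechanism $A$ satisfies*
$$\mathrm{REV}(A,\mathbb P_\omega)\le R^*-\kappa\sum_i\big(\eta\rho_i+\omega_i(1-\rho_i)\big)\le R^*-\kappa\sum_i\min\{\eta,\omega_i\}.$$

*Proof.* Let $U_k=\mathbb E[u(X)\mid J=k]$. For $k<m$, let $r_k$ be the expected average allocation of the goods without a spike, given $J=k$. Put $r_m=1$.

Draw a type given $J=k<m$. Pick a good without a spike uniformly at random, and give it a spike from its own conditional distribution. The result has the law of a type given $J=k+1$. Every spike has mean $h$, so (2.1) yields
$$U_{k+1}\ge U_k+hr_k.\tag{6.3}$$
In particular, $\mathbb E[\pi(X)\mid J=0]\le mxr_0\le mxU_1/h$.

For $k\ge1$, the expected value allocated given $J=k$ is at most $mx+kh-(m-k)x(1-r_k)$. Subtracting $U_k$ and applying (6.3) gives
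$$\mathbb E[\pi(X)\mid J=k]\le mx+h-U_1-(m-k)x(1-r_k)+h\sum_{j=1}^{k-1}(1-r_j).$$
Summing with weights $\beta_k$, we get
$$\mathrm{REV}(A,\mathbb P_\omega)\le R^*-B_0U_1-\sum_{k=1}^{m-1}B_k(1-r_k)\le R^*-B_0U_1-B_1(1-r_1).\tag{6.4}$$

Given $J=1$, the type $v^i$ has probability $\omega_i/m$. Hence
$$1-r_1\ge\frac1m\sum_i\omega_i(1-\rho_i).$$
To bound $U_1$, let $u_i=u(x\mathbf 1+he_i)$. Since $1-2\omega_i\ge\frac12$, we have $U_1\ge\frac1{2m}\sum_iu_i$. Applying (2.1) at $v^i$ and using $u(v^i)\ge0$ gives, for $j\ne i$,
$$u_i\ge\eta h\,z_i(v^i),\qquad u_j\ge h\,z_j(v^i)-(1-\eta)h\,z_i(v^i).$$
Thus $(1-\eta)u_i+\eta u_j\ge\eta h\,z_j(v^i)$. Summing over ordered pairs $i\ne j$ gives $\sum_iu_i\ge\eta h\sum_i\rho_i$, and so
$$U_1\ge\frac{\eta h}{2m}\sum_i\rho_i.$$
Insert these bounds on $1-r_1$ and $U_1$ in (6.4), and use (6.2). ∎

**Lemma 6.2.** *Let $G=\{i:\omega_i>0\}$. Then $\mathrm{OPT}(\mathbb P_\omega)\ge R^*-C\eta|G|$.*

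*Proof.* Offer the grand bundle at price $mx+h$. For each $i\in G$, also offer the lottery $(1-\eta)\mathbf 1+\eta e_i$ at price $(1-\eta)(mx+h)+\eta x$. With $T=\sum_jZ_j$, the bundle gives utility $T-h$, and lottery $i$ gives utility $(1-\eta)(T-h)+\eta Z_i$.

A buyer with at least one spike, but none in $G$, has $T\ge h$ and buys the bundle. A buyer with a spike at some $i\in G$ has $T\ge Z_i\ge(1-\eta)h$. Lottery $i$ gives this buyer nonnegative utility, so the buyer makes a purchase and pays at least $(1-\eta)(mx+h)$. The second case has probability at most $q|G|$. The revenue is therefore at least $R^*-\eta(mx+h)q|G|$. ∎

### 6.3 Applying the revenue bounds

Fix $\phi=\min\{\frac12,\frac\kappa{8C}\}$.

**Case 1: general marginals.** Put $\tau=1/(4+4Nq)$ and $\eta=\phi\tau$. Independently for each good, let $\omega_i=\tau$ with probability $\phi$, and $\omega_i=0$ otherwise. By Lemma 6.2,
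$$\mathbb E\,\mathrm{OPT}(\mathbb P_\omega)\ge R^*-C\eta\phi m\ge R^*-\kappa\eta m/8.\tag{6.5}$$

Given the sample, the $\omega_i$ remain independent, and the law of $X_i$ is affine in $\omega_i$. The fresh buyer therefore has conditional law $\mathbb P_{\hat\omega}$, where $\hat\omega_i$ is the posterior mean of $\omega_i$.

Let $n_i$ be the number of spikes of good $i$ in the sample. If $\omega_i=0$, all of them have height $h$, and Bayes' rule gives
$$\hat\omega_i=\frac{\tau\phi(1-2\tau)^{n_i}}{\phi(1-2\tau)^{n_i}+1-\phi}\ge\eta(1-2\tau n_i).$$
The count $n_i$ is independent of $\omega_i$ and has mean $Nq$. Hence
$$\mathbb E\min\{\eta,\hat\omega_i\}\ge(1-\phi)\,\eta\,(1-2\tau Nq)\ge\eta/4.$$
By Lemma 6.1, every rule earns at most $R^*-\kappa\eta m/4$ on average over $\omega$. Comparing with (6.5) gives
$$\mathrm{Reg}(m,N)\ge\frac{\kappa\eta}8=\frac{\kappa\phi}{32}\cdot\frac m{m+\lambda N}.$$

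**Case 2: identical marginals.** Put $\tau=1/(4+4\lambda N)$ and $\eta=\phi\tau$. We compare $\omega=0$ with $\omega=\tau\mathbf 1$, using Lemmas 6.1 and 6.2.

A mechanism with $\sum_i\rho_i\ge m/2$ has regret at least $\kappa\eta m/2$ when $\omega=0$. Any other mechanism has regret at least $m(\kappa\tau/2-C\eta)\ge\kappa\eta m/2$ when $\omega=\tau\mathbf 1$.

The two samples can be coupled to agree with probability at least $1-2\tau qmN\ge\frac12$. Regret is never negative, so the two expected regrets of any rule sum to at least $\kappa\eta m/4$. Thus
$$\mathrm{Reg}_{\rm iid}(m,N)\ge\frac{\kappa\eta}8=\frac{\kappa\phi}{32(1+\lambda N)}.$$
The theorem follows with $c=\kappa\phi/(32\max\{1,\lambda\})$. ∎

**Remark 6.3.** Take $\tau=\frac14$ and $\eta=\phi\tau$. Let $\omega_i=\tau$ on a set $G$ of $\lfloor\phi m\rfloor$ goods, and $\omega_i=0$ elsewhere. Under a bundle price, the $\rho_i$ are all zero or all one. By Lemma 6.1, it earns at most $R^*-\kappa\tau|G|$. By Lemma 6.2, the optimum is at least $R^*-\kappa\tau|G|/8$. So for every $0<d\le\mu$, the best bundle price for a *known* distribution in $\mathcal P^m$ can lose an amount of order $m$.

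## 7 Proof of the Rival Buyer Theorem

### 7.1 Reduction to a fluctuation bound

Fix a mechanism. Following Huang (2026), consider
$$w(v)=S(v)-u(v)=\pi(v)+\sum_i(1-z_i(v))v_i.$$
We measure how much of each good is withheld by
$$s_i=\frac1a\,\mathbb E\big[(1-z_i(X))\min\{X_i,\mu\}\big]\in[0,1],\qquad\sigma=\sum_is_i.$$
Then $\mathbb E\pi(X)\le\mathbb Ew(X)-a\sigma$. Since $w\le S$, we also have $\mathbb E\min\{w(X),w(X')\}\le\mathrm{SPA}(\mathbb P)$. Therefore
$$\mathbb E\pi(X)\le\mathrm{SPA}(\mathbb P)+\tfrac12\mathbb E|w(X)-w(X')|-a\sigma.\tag{7.1}$$

**Proposition 7.1.** *We have $\frac12\mathbb E|w(X)-w(X')|\le b\sigma+\sqrt{3m\mu^3/a}$.*

Changing one coordinate at a time and applying the triangle inequality would lose a constant per good. A variance bound is not available either. We use a function that is quadratic for small changes and linear for large ones.

### 7.2 Proof of the fluctuation bound

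For $\ell>0$, define
$$f(y)=|y|-\ell\big(1-e^{-|y|/\ell}\big)=\frac2\pi\int_0^\infty\frac{1-\cos\xi y}{\xi^2(1+\ell^2\xi^2)}\,d\xi,\tag{7.2}$$
where $\pi$ denotes the usual constant. The identity follows by writing the weight as $\xi^{-2}-\ell^2/(1+\ell^2\xi^2)$ and evaluating two standard integrals. The function $f$ is even and convex, with $f(0)=0$ and $f(y)\ge|y|-\ell$. For $y\ge0$, it satisfies $0\le f'(y)\le\min\{1,y/\ell\}$.

Let $X^{(i)}$ be $X$ with its $i$th coordinate replaced by $X_i'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
$$\operatorname{Var}\psi(X)\le\tfrac12\sum_i\mathbb E\big(\psi(X)-\psi(X^{(i)})\big)^2$$
for bounded measurable $\psi$. Apply it to $\cos\xi w$ and $\sin\xi w$, and add the results. This gives
$$\mathbb E\big[1-\cos\xi(w(X)-w(X'))\big]\le\sum_i\mathbb E\big[1-\cos\xi(w(X)-w(X^{(i)}))\big].$$
Integrating against the weight in (7.2), we obtain
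$$\mathbb E|w(X)-w(X')|\le\ell+\sum_i\mathbb Ef\big(w(X)-w(X^{(i)})\big).\tag{7.3}$$

Fix $i$ and condition on the other values $X_{-i}$. Put
$$g(y)=w(y,X_{-i})-w(0,X_{-i}),\qquad\theta(t)=1-z_i(t,X_{-i}).$$
By (2.1), we have $0\le g(y)\le y$ and $g(y)\le g(t)+\theta(t)(y-t)$ for all $y,t\ge0$. Considering $y\le t$ and $y>t$ separately gives
$$g(y)\le\theta(t)\,y+(1-\theta(t))\min\{y,t\}.$$
The bounds on $f'$ imply $f(y)\le(y-\mu)^++\mu y/\ell$ and $f(\min\{y,t\})\le yt/(2\ell)$. By monotonicity and convexity of $f$ on $[0,\infty)$,
$$f(g(y))\le\theta(t)(y-\mu)^++\frac{\mu y}\ell+\frac{yt}{2\ell}.$$

Integrate $y$ against $\mathbb P_i$. Then integrate $t$ against the probability measure $\min\{t,\mu\}\,\mathbb P_i(dt)/a$, whose mean is at most $\mu^2/a$. Finally, average over $X_{-i}$. The result is
$$\mathbb Ef(g(X_i))\le bs_i+\frac{\mu^2}\ell+\frac{\mu^3}{2a\ell}\le bs_i+\frac{3\mu^3}{2a\ell}.$$
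Since $g\ge0$, we have $f(g(X_i)-g(X_i'))\le f(g(X_i))+f(g(X_i'))$. So (7.3) yields
$$\tfrac12\mathbb E|w(X)-w(X')|\le b\sigma+\frac\ell2+\frac{3m\mu^3}{2a\ell}.$$
Choosing $\ell=\sqrt{3m\mu^3/a}$ proves Proposition 7.1. ∎

### 7.3 Completing the proof

Combine (7.1) with Proposition 7.1 and $(b-a)\sigma\le m\Delta$. Taking the supremum over mechanisms gives
$$\mathrm{OPT}(\mathbb P)\le\mathrm{SPA}(\mathbb P)+m\Delta+\sqrt{3m\mu^3/a}.$$

Next, $Y=\sum_i\min\{X_i,\mu\}$ has mean $ma$ and variance at most $m\mu^2$. With an independent copy $Y'$,
$$\mathrm{SPA}(\mathbb P)\ge ma-\tfrac12\mathbb E|Y-Y'|\ge ma-\mu\sqrt m.$$
These two bounds give the main inequality. If $d\le\mu$, then $a\ge\mu/2$, which gives the constant $\sqrt6$.

For sharpness, let each good be worth $\mu^2/a$ with probability $a/\mu$, and zero otherwise. This distribution lies in $\mathcal P(\mu,d)$, and separate sales earn $m\mu$. The auction earns $m\mu-\frac12\mathbb E|S(X)-S(X')|$. By the central limit theorem, the subtracted term has order $\sqrt m$. ∎

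## 8 Insights from the single-good setting

The threshold $d=\mu$ relies on bundling the withheld goods. For one good, the threshold is lower. Let $r^*\in(0,\mu)$ be the unique solution of $r^*(1+\ln(\mu/r^*))=a$. Bounds of this form on optimal revenue under mean-MAD information appear in Elmachtoub et al. (2021).

**Proposition 8.1.** *We have $\lim_{N\to\infty}\mathrm{Reg}(1,N)=(b-r^*)^+$. This is zero if and only if $\frac d2\big(2+\ln\frac{2\mu}d\big)\le\mu$, that is, $d\le d^*\approx0.636\,\mu$.*

*Proof.* For one good, the optimal revenue is that of the best posted price (Myerson, 1981).

For the upper bound, take $H>\mu$ and let $R$ be the best revenue from a price at most $H$. Then
$$a=\int_0^\mu\Pr(X>t)\,dt\le\int_0^\mu\min\{1,R/t\}\,dt=R\big(1+\ln(\mu/R)\big),$$
so $R\ge r^*$. By (2.2) and Markov's inequality, a price above $H$ earns at most $bH/(H-\mu)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirically best price in $[0,H]$ earns at least $R-O(H/\sqrt N)$ in expectation, uniformly over distributions. The regret is thus at most
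$$\Big(\frac{bH}{H-\mu}-r^*\Big)^++O(H/\sqrt N).$$
Take $H=\mu(1+N^{1/4})$.

For the lower bound, let $\mathbb Q$ be the distribution on $[r^*,\mu]$ with $\mathbb Q(X\ge t)=r^*/t$. It has mean $a$, optimal revenue $r^*$ and an atom at $\mu$. For large $y$, move mass $b/y$ from $\mu$ to $\mu+y$. The resulting distribution $\mathbb Q_y$ lies in $\mathcal P(\mu,d)$ and has optimal revenue at least $b$.

Fix a rule, and let $\bar\pi$ be the payment function of its mechanism averaged over samples from $\mathbb Q$. Samples from $\mathbb Q$ and $\mathbb Q_y$ are within total variation distance $Nb/y$. The rule's revenue under $\mathbb Q_y$ is therefore at most
$$r^*+\frac by\,\bar\pi(\mu+y)+\frac{\mu Nb}y.$$
By Lemma 4.1, this tends to $r^*$ as $y\to\infty$. Since regret is nonnegative, $\mathrm{Reg}(1,N)\ge(b-r^*)^+$.

Finally, $b\le r^*$ is equivalent to $b(1+\ln(\mu/b))\le\mu-b$, which is the stated condition. ∎

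For $d^*<d\le\mu$, no amount of data removes the worst-case regret for one good, whereas the regret per good of a large catalog can be driven to zero. This range includes the mean and MAD of an exponential distribution ($d\approx0.74\mu$) and of a Pareto distribution with tail index $3/2$ ($d\approx0.77\mu$).

## 9 Conclusion and future directions

For independent goods with known mean and MAD, enough data bring the worst-case regret per good down to $(d-\mu)^+$ in the many-goods limit. One rival buyer does the same against the one-buyer benchmark. When $0<d\le\mu$, matching that one rival takes a number of past buyers that grows faster than the catalog, if the goods may have different distributions.

Several questions remain. For $0<d\le\mu$ and large $m$, our bounds place the regret between orders $m/N$ and $(m/N)^{1/6}+\gamma_m$ when $N>m$, and we do not know the exact rate. For $d>\mu$, we have shown that $N/m\to\infty$ is sufficient to reach regret $d-\mu$, but not that it is necessary. Our rule solves a linear program of exponential size, and we make no claim about efficient computation. Finally, it would be interesting to know whether a similar threshold appears when the benchmark is the optimal auction among several buyers.
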